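# One Gram Matrix Suffices: A Short Proof That EMA Is Suboptimal in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block, Foster, Krishnamurthy, Simchowitz and Zhang showed that, under the standard step sizes, an exponential moving average (EMA) of subgradient descent iterates misses the optimal rates of nonsmooth convex optimization. Their proof imports two hard instances whose trajectories are solved coordinate by coordinate. We give a short, self-contained proof that uses one family of vectors with prescribed inner products, one induction, and Jensen's inequality. It yields a single inequality for arbitrary weighted averages, from which every part of the theorem follows. A separate upper bound shows that the resulting rates are tight, and corrects the dependence on the EMA exponent in the original statement.

## 1 Introduction

Iterate averaging is a standard way to stabilize gradient methods. Block et al. (2023) find EMA highly effective in behavior cloning and language modeling, and ask whether convex theory accounts for this. Their main theorem (Theorem 2, in their Appendix C.3.2) marks a limit of that theory. Under the textbook step sizes, the EMA schedules used in practice lose a factor $\log T$ after $T$ steps, and every constant EMA parameter loses at least $\log\log T$.

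Most of the work behind this theorem lies in two constructions of Harvey et al. (2019), which it uses as black boxes. Each is fitted to its step sizes and verified through a closed formula for every coordinate of every iterate. This raises a question:

> *How little does one need to know about the trajectory to prove that EMA is suboptimal?*

It is enough to know that each iterate is a combination of the negated earlier slopes, with coefficients no smaller than the step size.

### 1.1 Contributions

**One construction for both regimes.** We use vectors $h_1,\dots,h_T$ with $\langle h_s,h_t\rangle=-1/(5(T-s))$ for $s<t$. This identity determines both the oracle's answers and the growth of the objective. We allow the projection to act, since it only rescales the iterate. As a result, the vectors do not depend on the step sizes.

**One inequality for all averages.** Proposition 3.1 bounds the error of any weighted average in terms of its mean age and its weight on the initial point. The whole theorem follows in a few lines. The complete proof occupies Appendices A.1 and A.2 and relies on no earlier lower bound.

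**The sharp dependence on the EMA parameter.** Proposition 3.2, which the main proof does not use, gives a matching upper bound.

### 1.2 Related work

The closest construction is that of Harvey et al. (2019); see also the journal version by Harvey, Liaw and Randhawa (2024). We take from it the maximum of linear functions with triangular slopes, the entries $1/(T-j)$, and the oracle that selects the least active index. Liu and Lu (2021) adapt that construction to lower dimensions, and Kornowski and Shamir (2026, Lemma 9) adapt it to general step sizes. Both follow the 2019 argument: they solve for the trajectory, check that its coordinates stay nonnegative, and check that it never leaves the ball. We need none of these three steps.

Inner products have been used to analyze hard instances before. For a constant step size without constraints, Zamani and Glineur (2023, Example 3.5) use triangular slopes whose inner products depend only on the smaller index. Beretta et al. (2026, Lemma 10) prescribe a Gram matrix to build low-dimensional instances, again for a constant step size. Our addition is that a termwise comparison of inner products identifies the active slope for *any* positive coefficients. It therefore survives decreasing steps, a quadratic term, and projection.

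To pass from iterates to averages, Block et al. select a suffix window and estimate the weights on it separately for each EMA schedule. We replace this step by Jensen's inequality. Our upper bound uses the suffix comparison of Shamir and Zhang (2013), restricted to the second half of the run as in Kornowski and Shamir (2026), and a distance estimate in the style of Rakhlin et al. (2012).

## 2 Preliminaries

**Subgradient descent.** Fix $T\ge2$, and let $\mathcal K$ be the Euclidean unit ball in $\mathbb R^T$. A deterministic oracle for a convex function $F$ on $\mathcal K$ is a map $\mathcal G$ with $\mathcal G(\theta)\in\partial F(\theta)$. From an initial point $\theta_1\in\mathcal K$, the iterates are
$$\theta_{t+1}=\Pi_{\mathcal K}\big(\theta_t-\eta_t\,\mathcal G(\theta_t)\big).$$
We index the two standard regimes by $\mu\in\{0,1\}$. In the strongly convex regime, $\mu=1$ and $\eta_t=1/t$. In the convex regime, $\mu=0$ and $\eta_t=1/\sqrt t$. In both, the optimal worst-case error has order $\eta_T$.

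**Iterate averaging.** Given $\gamma_t\in[0,1]$, the EMA is
$$\bar\theta_1=\theta_1,\qquad \bar\theta_t=\gamma_t\theta_t+(1-\gamma_t)\bar\theta_{t-1}.$$
Thus $\bar\theta_T=\sum_{t=1}^T w_t\theta_t$ is a convex combination, with $w_1=\prod_{j=2}^T(1-\gamma_j)$ and $w_t=\gamma_t\prod_{j=t+1}^T(1-\gamma_j)$ for $t\ge2$.

**Notation.** We write $\Delta(\theta)=F(\theta)-\min_{\mathcal K}F$. Logarithms are natural.

## 3 EMA is suboptimal under the standard step sizes

We now state the theorem of Block et al., with explicit constants.

**Theorem 1.** *For every $T\ge2$ and $\mu\in\{0,1\}$, there are a $2$-Lipschitz convex function $F$ on $\mathcal K$, a deterministic oracle and an initial point with the following properties. The function is $1$-strongly convex if $\mu=1$, and is not strongly convex if $\mu=0$.*

*(a) For every $\beta\in(0,1)$, both schedules $\gamma_t\equiv T^{-\beta}$ and $\gamma_t=t^{-\beta}$ satisfy*
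$$\Delta(\bar\theta_T)\ge\frac{1-\beta}{5}\,\eta_T\log T.$$

*(b) Every constant schedule $\gamma_t\equiv\gamma\le\frac{\log T}{16T}$ satisfies $\Delta(\bar\theta_T)\ge\frac12T^{-1/4}$.*

*(c) Every constant schedule $\gamma_t\equiv\gamma\in[0,1]$ satisfies*
$$\Delta(\bar\theta_T)\ge\frac{\eta_T}{5}\,(\log\log T-3).$$

Block et al. write the bound in (a) as $\Omega(\beta\,\eta_T\log T)$. For each fixed $\beta$ this is the same assertion, and (a) gives it with a uniform constant on every range $\beta\le\beta_0<1$. Section 3.2 shows that no constant can be uniform as $\beta\to1$. Their condition $T\ge2^{1/(1-\beta)}$ is not needed.

### 3.1 The error of an average is governed by its mean age

At time $T$, say that $\theta_t$ has *age* $T-t+1$. All three parts of the theorem come from the next inequality.

**Proposition 3.1.** *For every $T\ge2$ and $\mu\in\{0,1\}$, there is an instance with the Lipschitz and convexity properties in Theorem 1 such that, for every probability vector $(w_1,\dots,w_T)$,*
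$$\Delta\Big(\sum_{t=1}^Tw_t\theta_t\Big)\ \ge\ \frac{w_1^2}{2}+\frac{\eta_T}{5}\log\frac Tm,\qquad\text{where } m=\sum_{t=1}^Tw_t\,(T-t+1).\tag{3.1}$$

Both terms are nonnegative, since $m\le T$. An EMA with parameter $\gamma$ has mean age at most $1/\gamma$, so the second term penalizes large $\gamma$. The first term penalizes small $\gamma$, for which the average remembers its initial point.

The first term comes from one extra coordinate. This also repairs a step in the original proof of (b), which needs an initial error of constant order, whereas the instances of Harvey et al. start at a minimizer.

### 3.2 The dependence on the EMA parameter is sharp

**Proposition 3.2.** *Let $F$ be convex and $G$-Lipschitz on $\mathcal K$, and $1$-strongly convex if $\mu=1$. Take any initial point and any deterministic oracle bounded in norm by $G$. If $\gamma_t\equiv\gamma\in[1/T,1]$, or $\gamma_t=t^{-\beta}$ with $\beta\in(0,1)$, then*
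$$\Delta(\bar\theta_T)\le(4+G^2)\,\eta_T\big(5+\log(\gamma_TT)\big)+2G\,e^{-\gamma_TT/3}.$$

For either schedule in Theorem 1(a), with $\beta$ fixed and $T\to\infty$, this bound is $(4+G^2+o(1))(1-\beta)\,\eta_T\log T$. A lower bound $c\beta\,\eta_T\log T$ with $c$ and $G$ independent of $\beta$ therefore fails for $\beta$ near $1$, and $1-\beta$ is the correct factor. The discrepancy arises where the original proof evaluates $\log(T/k)$ at $k=\lceil T^\beta\rceil$.

Taking $\gamma=3\log T/T$ for $T\ge5$ gives error $O(\eta_T\log\log T)$. Hence Theorem 1(c) is also tight up to constants.

## 4 Discussion and conclusion

The suboptimality of EMA rests on two facts. Subgradient descent can be forced to climb a harmonic sum, and an average can offset this climb only if its mean age is of order $T$. A constant-parameter EMA with such a long memory retains too much of its initial point, and the best compromise costs a factor $\log\log T$. Like the original theorem, our result uses dimension $T$. We do not address the corresponding question in fixed dimension.

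## References

- G. Beretta, T. Cesari, R. Colomboni and A. Paudice (2026). A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.
- A. Block, D. J. Foster, A. Krishnamurthy, M. Simchowitz and C. Zhang (2023). Butterfly effects of SGD noise: error amplification in behavior cloning and autoregression. arXiv:2310.11428.
- N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*. arXiv:1812.05217.
- N. J. A. Harvey, C. Liaw and S. Randhawa (2024). Tight analyses for subgradient descent I: lower bounds. *Open Journal of Mathematical Optimization* 5, article 4.
- G. Kornowski and O. Shamir (2026). Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.
- D. Liu and Z. Lu (2021). The convergence rate of SGD's final iterate: analysis on dimension dependence. arXiv:2106.14588.
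- A. Rakhlin, O. Shamir and K. Sridharan (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.
- O. Shamir and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*. arXiv:1212.1824.
- M. Zamani and F. Glineur (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

## A Proofs

### A.1 Proof of Proposition 3.1

Put $a_j=1/(T-j)$ for $1\le j<T$. This sequence is positive and increasing.

**Lemma A.1.** *There are $h_1,\dots,h_T\in\mathbb R^{T-1}$ of norm at most $1$ such that $\langle h_s,h_t\rangle=-a_s/5$ whenever $s<t$.*

*Proof.* For $t<T$, let $b_t=1+a_t^{-1}\sum_{j<t}a_j^2$. Define
$$\sqrt5\,h_t=(a_1,\dots,a_{t-1},-b_t,0,\dots,0)\quad(t<T),\qquad \sqrt5\,h_T=(a_1,\dots,a_{T-1}).$$
For $s<t$ we get $5\langle h_s,h_t\rangle=\sum_{j<s}a_j^2-a_sb_s=-a_s$. For $t<T$ we have $\sum_{j<t}a_j^2\le\sum_{k>T-t}k^{-2}\le a_t\le1$, so $b_t\le2$ and $5\|h_t\|^2\le1+4$. Finally, $5\|h_T\|^2\le\sum_{k\ge1}k^{-2}\le2$. ∎

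Write $\theta=(x,y)\in\mathbb R^{T-1}\times\mathbb R$. The instance is
$$F(x,y)=\max_{1\le s\le T}\langle h_s,x\rangle+\frac\mu2\|x\|^2+\frac12y^2,\qquad \mathcal G(x,y)=(h_i+\mu x,\ y),\qquad\theta_1=(0,1),$$
where $i$ is the least index attaining the maximum. The function is convex and $2$-Lipschitz on $\mathcal K$. It is $1$-strongly convex when $\mu=1$. When $\mu=0$ it is linear along rays from the origin in $\{y=0\}$, so it is not strongly convex.

**Lemma A.2.** *For $2\le t\le T$, the iterate $\theta_t=(x_t,y_t)$ satisfies $y_t=0$ and $x_t=-\sum_{j<t}\lambda_{t,j}h_j$, where $\lambda_{t,j}=1/(t-1)$ if $\mu=1$, and $\lambda_{t,j}\ge1/\sqrt t$ if $\mu=0$.*

*Proof.* At $\theta_1$ all indices tie, so the oracle returns $(h_1,1)$. Since $\eta_1=1$, we get $\theta_2=(-h_1,0)$, which is the claim for $t=2$.

Suppose the claim holds for some $t<T$, and fix $j<t$. By Lemma A.1, $\langle h_s,-h_j\rangle$ equals $a_{\min(s,j)}/5$ for $s\ne j$, and it is nonpositive for $s=j$. It is therefore at most $a_j/5$, with equality for all $s\ge t$ and strict inequality for $s=j$. Summing against the positive coefficients $\lambda_{t,j}$ shows that the maximizers of $\langle h_s,x_t\rangle$ are exactly the indices $s\ge t$, and that $\langle h_t,x_t\rangle>0$.

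The oracle thus selects $i=t$. Hence $y_{t+1}=0$, and $x_{t+1}$ is the projection onto the unit ball of
$$z=(1-\mu\eta_t)\,x_t-\eta_th_t.$$

- If $\mu=1$, then $z=-(h_1+\dots+h_t)/t$, which already lies in the ball.
- If $\mu=0$, then $z$ is a combination of $-h_1,\dots,-h_t$ with coefficients at least $1/\sqrt t$. Since $\|x_t\|\le1$ and $\langle h_t,x_t\rangle>0$, we have $\|z\|^2\le1+1/t$. The projection therefore multiplies $z$ by a scalar that is at least $\sqrt{t/(t+1)}$, leaving coefficients at least $1/\sqrt{t+1}$. ∎

In both regimes $\lambda_{t,j}\ge\eta_T$. The two lemmas then give, for $1\le t\le T$,
$$\langle h_T,x_t\rangle\ \ge\ \frac{\eta_T}5\sum_{j<t}\frac1{T-j}\ \ge\ \frac{\eta_T}5\log\frac T{T-t+1},$$
where all three expressions vanish at $t=1$. The $y$-coordinate of $\sum_tw_t\theta_t$ is $w_1$, and $\min_{\mathcal K}F\le F(0)=0$. Consequently,
$$\Delta\Big(\sum_tw_t\theta_t\Big)\ \ge\ \frac{w_1^2}2+\sum_tw_t\langle h_T,x_t\rangle\ \ge\ \frac{w_1^2}2+\frac{\eta_T}5\sum_tw_t\log\frac T{T-t+1}.$$
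Jensen's inequality for the convex function $k\mapsto\log(T/k)$ gives (3.1). ∎

### A.2 Proof of Theorem 1

Take the instance of Proposition 3.1. The mean age $m_t$ of $\bar\theta_t$ at time $t$ satisfies $m_1=1$ and $m_t=1+(1-\gamma_t)m_{t-1}$. If $\gamma_t\ge\gamma>0$ for all $t\le T$, induction gives $m_t\le1/\gamma$, so (3.1) yields
$$\Delta(\bar\theta_T)\ge\frac{\eta_T}5\log(\gamma T).\tag{A.1}$$

(a) Both schedules satisfy $\gamma_t\ge T^{-\beta}$ for $t\le T$. Apply (A.1).

(b) Here $\gamma\le1/2$, so $w_1=(1-\gamma)^{T-1}\ge e^{-2\gamma T}\ge T^{-1/8}$. Apply (3.1).

(c) If $\gamma>\frac{\log T}{16T}$, apply (A.1) and use $\log16<3$. Otherwise, part (b) and the inequality $e^u\ge eu$ give
$$\Delta(\bar\theta_T)\ge\tfrac12\,\eta_TT^{1/4}\ge\tfrac e8\,\eta_T\log T\ge\tfrac15\,\eta_T\log\log T.\qquad∎$$

**Remark A.1.** The $-3$ in (c) can be absorbed into a universal multiplicative constant. Either $w_1\ge1/2$ or $m\le T-1/2$, so (3.1) always gives $\Delta(\bar\theta_T)\ge\min\{1/8,\ \eta_T/(10T)\}$. This covers the finitely many $T$ with $\log\log T<6$.

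### A.3 Proof of Proposition 3.2

Let $n=\lfloor T/2\rfloor\ge T/3$ and $B=(4+G^2)\eta_T$. For $1\le k\le n$, let $S_k$ be the mean of $\Delta(\theta_t)$ over the last $k$ indices $t\le T$. We bound $S_k$ and then express the recent part of the EMA through these means.

**Suffix means.** Since projection is nonexpansive, the subgradient inequality gives, for $u\in\mathcal K$,
$$F(\theta_t)-F(u)\le\frac{\eta_t^{-1}-\mu}2\|\theta_t-u\|^2-\frac{\eta_t^{-1}}2\|\theta_{t+1}-u\|^2+\frac{\eta_tG^2}2.\tag{A.2}$$
Sum this from $s=T-k+1$ to $T$, defining $\theta_{T+1}$ by one further step. On this range we have $\eta_t^{-1}-\mu-\eta_{t-1}^{-1}\le\eta_t\le2\eta_T$ and $\|\theta_t-u\|^2\le4$. Therefore
$$S_k-\Delta(u)\le\frac{\|\theta_s-u\|^2}{2k\eta_s}+B.\tag{A.3}$$

First take $k=n$ and let $u$ be a minimizer. If $\mu=0$, the fraction in (A.3) is at most $6\eta_T$. If $\mu=1$, put $d_t=\|\theta_t-u\|^2$. Then (A.2) and $\Delta(\theta_t)\ge d_t/2$ give
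$$t\,d_{t+1}\le(t-2)\,d_t+G^2/t,$$
so $d_{t+1}\le G^2/t$ by induction. Since $s-1\ge T/2$, the fraction is at most $3G^2\eta_T$. In both cases $S_n\le4B$.

Next take $u=\theta_s$ in (A.3), which gives $S_k\le\Delta(\theta_s)+B$. For $k\ge2$, the identity $kS_k=\Delta(\theta_s)+(k-1)S_{k-1}$ turns this into $S_{k-1}\le S_k+B/(k-1)$. Summing, and then using $\log v\le v-1$, we obtain
$$S_k\le B\Big(5+\log\frac Tk\Big)\le B\Big(4+\log(\gamma_TT)+\frac1{\gamma_Tk}\Big).\tag{A.4}$$

**EMA weights.** Both schedules satisfy $\gamma_{t-1}(1-\gamma_t)\le\gamma_t$. For $\gamma_t=t^{-\beta}$, this is the inequality $t^\beta\le(t-1)^\beta+1$. Hence $w_2\le\dots\le w_T$.

Set $q_k=w_{T-k+1}-w_{T-k}$ for $k<n$, and $q_n=w_{T-n+1}$. These numbers are nonnegative, with $\sum_kq_k=w_T=\gamma_T$ and $\sum_kkq_k=\sum_{t>T-n}w_t\le1$. By (A.4) and $\gamma_TT\ge1$,
$$\sum_{t>T-n}w_t\,\Delta(\theta_t)=\sum_{k=1}^nkq_kS_k\le B\big(5+\log(\gamma_TT)\big).$$
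The remaining iterates have total weight $\prod_{t=T-n+1}^T(1-\gamma_t)\le e^{-\gamma_TT/3}$, and each has error at most $2G$. Convexity gives $\Delta(\bar\theta_T)\le\sum_tw_t\Delta(\theta_t)$, which completes the proof. ∎
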